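# EQUILIBRIUM DIFFUSION CORRECTS ITSELF IN LOGARITHMICALLY MANY CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion language model that revises all tokens at once can create as many errors as it removes. We prove that adding noise between revisions prevents this. For the cross-entropy-optimal denoiser under uniform-token corruption, a round of noising and prediction shrinks the expected distance to the valid set by a constant factor, from every sequence, up to a local entropy term. Repeating each token polylogarithmically many times and adding padding makes that term negligible for every task. With its loss, corruption and stopping rule unchanged, the annealed sampler of Equilibrium Diffusion Language Models then finds and recognizes a valid solution of any $n$-bit task in $O(\log n/\log\log n)$ calls, from any initial state. This order is optimal for greedy annealing with polylogarithmic repetition. When solutions are equally likely, a draft with $d$ errors is repaired in $O(\log d)$ calls using nearly the minimum number of edits. Without the encoding, the same sampler needs exponentially many calls on independent three-bit parity checks.

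## 1 INTRODUCTION

The appeal of revisable diffusion models is that they might correct many mistakes in one call. Independent token predictions make this difficult. When a draft has several possible repairs, different positions follow different repairs, and the result need not be closer to any of them.

Fix a problem with valid set $\mathcal S\subseteq\mathcal V^L$, where $V=|\mathcal V|\ge2$. Anonymous (2026), which we call EqDLM, proposes to find an element of $\mathcal S$ by iterating one time-independent denoiser. It proves that the optimal denoiser never accepts an invalid sequence. Its general bound on the time to reach a valid one, however, exceeds $V^{L^2}$. In its program-synthesis experiments, direct iteration fails, while a variant that corrupts each prediction again succeeds. Its theory gives no rate for this annealing phase.

We ask whether parallel revision converges quickly on *arbitrary* constraints and from *arbitrary* drafts. We show that the injected noise can make it do so. Noise breaks ties between competing repairs, so that most positions follow the same one. The remaining ties are broken in later rounds.

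Our contributions are the following.

1. We prove a global contraction theorem for factorized denoisers. Its rate does not depend on the length or on the structure of the constraints (Theorem 1). Annealing extends it to arbitrary solution frequencies (Theorem 2).
2. We deduce that one fixed repetition encoding gives generation and recognition in $O(\log n/\log\log n)$ calls for every task, and repair in $O(\log d)$ calls for every uniform task (Theorem 3). On the same encoded tasks, exact masked denoisers need polynomially many rounds in the worst case.
3. We prove a matching lower bound for greedy annealing, and an exponential lower bound without the encoding (Propositions 1–2).

## 2 Background

**Corruption and training.** Let $p$ be the data distribution, with support $\mathcal S$, and let $d$ be Hamming distance. Uniform corruption at level $t$ is

$$q_t(z\mid x)=\prod_{i=1}^L\big[(1-t)\mathbf 1\{z_i=x_i\}+t/V\big].$$

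Training draws $t$ from a law $\omega$ on $(0,1]$ and hides it from the model. The averaged kernel has the form $e^{-\psi(d(z,x))}$. Token cross-entropy is minimized by the marginals $p_i^\star(\cdot\mid z)$ of the posterior

$$\pi_z(x)\propto p(x)\,e^{-\psi(d(z,x))}.\tag{1}$$

**Recognition.** The *stay probability* of $z$ is $\prod_i p_i^\star(z_i\mid z)$. Theorem 1 of EqDLM states that, if every input has positive training probability, this quantity is below $e^{-1}$ for every $z\notin\mathcal S$. A state is *accepted* when its stay probability exceeds $e^{-1}$. Accepted states are therefore valid.

**Annealed sampling.** A *round* at level $t_k$ corrupts the current prediction and makes one model call:

$$Z_k\sim q_{t_k}(\cdot\mid Y_{k-1}),\qquad Y_k=\operatorname{predict}(Z_k).\tag{2}$$

EqDLM predicts tokens independently at temperature $T$, where $T=0$ is greedy decoding. Appendix A gives the full sampler.

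## 3 Self-Correction by Renoising

We first state the assumptions (Section 3.1). We then give the contraction theorems (Section 3.2) and apply them to arbitrary tasks (Section 3.3). Appendix B contains the proofs.

### 3.1 Kernels, predictions, and local entropy

**Regular kernels.** We call $\psi:\mathbb R\to\mathbb R$ *regular* if it is concave with all slopes in $[\beta,B]$, where $0<\beta\le1\le B$.

Every $\omega$ gives a concave $\psi$ on $\{0,\dots,L\}$ by Cauchy–Schwarz, and we extend it piecewise linearly. Moreover, $e^{\psi(D+1)-\psi(D)}$ is a weighted average of $1+V(1-t)/t$. Training on levels in $[t_0,1/2]$ is thus regular with $\beta=1$ and $B=\log(V/t_0)$. Theorem 3 treats EqDLM's choice $\omega=\mathcal U[0,1]$.

**Faithful predictions.** Two independent posterior samples disagree at position $i$ with probability

$$g_i(z)=1-\sum_a p_i^\star(a\mid z)^2 .$$

A prediction rule $Y=\operatorname{predict}(z)$ is *faithful* if, for all $z$ and $i$ and an independent $X\sim\pi_z$,

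$$\Pr(Y_i\ne X_i)\le 4g_i(z).\tag{3}$$

The optimal denoiser is faithful at every $T\in[0,1]$. At $T=1$ the left side equals $g_i(z)$, and lowering the temperature can only reduce it.

Greedy decoding from a learned model is also faithful if each token probability is correct to within $1/4$. If some token has posterior probability above $3/4$, that token is selected. Otherwise $g_i(z)\ge1/4$ and (3) is automatic. This tolerance does not shrink with $L$.

**Local entropy.** For $\eta\in(0,1]$, define

$$h_\eta=\max_{x\in\mathcal S}\ \log\sum_{v\in\mathcal S}e^{-\eta^2d(x,v)/2}.\tag{4}$$

This is the logarithm of a distance enumerator, and it is at most $\log|\mathcal S|$. It can be tiny for exponentially large sets. For example, suppose distinct solutions are at least $r_0$ apart, and each has at most $e^{\eta^2r/4}$ others at distance $r$. Then $h_\eta\le\sum_{r\ge r_0}e^{-\eta^2r/4}$.

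### 3.2 Contraction and annealing

**Theorem 1 (Contraction at constant noise).** *Let $p$ be uniform on any nonempty $\mathcal S$, let $\psi$ be regular, and let predictions be faithful. Fix $\rho\in(0,1/4]$ and put $\eta=\rho\beta/(96V)$. Run (2) with every $t_k=1/2$. For every start $Y_0=y$ and every $k\ge0$,*

$$\mathbb E\,d(Y_k,\mathcal S)\le\rho^k d(y,\mathcal S)+h_\eta/\eta^2,\tag{5}$$

$$\mathbb E\,d(Y_k,y)\le(1+4\rho)\,d(y,\mathcal S)+k\,h_\eta/\eta^2.\tag{6}$$

The sampler does not use $\rho$, so all these bounds hold at once. When $h_\eta/\eta^2$ is small, (5) rules out traps anywhere in $\mathcal V^L$. In particular, every stationary law of $Y_k$ has invalid mass at most $h_\eta/\eta^2$. Inequality (6) says that the solution reached is nearly a closest one.

With unequal frequencies, fresh noise may keep moving the chain toward more probable solutions. Lowering the noise controls this movement. Call a schedule *$\Delta$-spaced* if

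$$t_1\le\tfrac12,\qquad t_k-t_{k+1}\ge2\Delta,\qquad t_N\ge2\Delta .$$

**Theorem 2 (Annealing for arbitrary frequencies).** *Let $p$ be any distribution, let $\psi$ be regular, and let predictions be faithful. Fix $\rho\in(0,1/2]$ and put $\Lambda=B/(\beta\Delta)$ and $\eta=\rho/(30V\Lambda^2)$. Run (2) on a $\Delta$-spaced schedule from any $Y_0$. Except with probability*

$$\rho^NL+h_\eta/\eta^2+8Le^{-\Delta^2L/2},\tag{7}$$

*the prediction $Y_N$ is valid and has stay probability at least $1-h_\eta/\eta^2$.*

No lower bound on the probability of any solution is needed.

**Why noise helps.** Both theorems rest on one comparison. If the posterior is uncertain at a position, it must respond to the noise at that position. The total uncertainty $\sum_i g_i$ is therefore bounded by the correlation between the noise and a posterior sample. This correlation is small unless there are many nearby solutions with which to fit the noise.

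### 3.3 Every task

Let $p$ now be any distribution on $\mathcal V^n$. Its *$m$-fold encoding* writes each token $m$ times and appends $3mn$ copies of a fixed padding token, so $L=4mn$. All positions are corrupted during training. The encoding does not depend on the task.

**Theorem 3 (Generation and repair).** *There are absolute constants $\ell_0$ and $C$ with the following properties. Let $\delta\in(0,1/2]$, and use the optimal denoiser for the $m$-fold encoding with $\omega=\mathcal U[0,1]$.*

*(a) Let $\ell\ge\max\{\ell_0,\log(nV/\delta)\}$ be an integer, $m=V^2\ell^{12}$, and $N=\lceil4\ell/\log\ell\rceil$. Take any $p$, any initial state, any $T\in[0,1]$, and any schedule whose last $N$ levels are $(1/\ell)$-spaced. Then Algorithm 1 returns a valid, accepted solution with probability at least $1-\delta$.*

*(b) Let $p$ be uniform on its support, $\rho\in(0,1/4]$, and $m\ge C(V/\rho)^2\log(nV/\delta)$. Let $Y_0$ encode a draft within $d_0$ tokens of a solution, where $1\le d_0\le n$. After*

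$$k=\left\lceil\frac{\log(2d_0/\delta)}{\log(1/\rho)}\right\rceil$$

*greedy rounds at level $1/2$, the prediction is valid with probability at least $1-\delta$. It differs from the draft in at most $(1+4\rho)d_0+\delta$ original tokens in expectation.*

In (a), the schedule $t_k=(N+1-k)/(2N)$ qualifies and uses $N+2$ calls. EqDLM's power-law grids with a fixed exponent in $(0,1]$ also qualify for large $\ell$, using $O(N)$ calls. Indeed, a constant fraction of their levels lie below $1/2$, with gaps $\Omega(1/N)$. Spelling tokens in binary first replaces the factor $V^2$ by a logarithmic one.

**Comparison with masking.** Anari, Gao and Rubinstein (2024) construct affine subspaces of $\mathbb F_2^n$ for which finding any member takes $\widetilde\Omega(n^{1/3})$ rounds of polynomially many exact conditional-marginal queries. Repetition does not help a masked denoiser. A query to the encoded task either visibly violates the encoding or amounts to one query to the original task. Theorem 3 therefore separates uniform from masked denoisers exponentially, on the same data.

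For these subspaces the accepted output is also exactly uniform, given $T=1$ and a uniform initial state. The sampler commutes with the translations that preserve the subspace, and these act transitively on it. This is the symmetry argument that EqDLM uses for permutations.

## 4 Lower Bounds

The *parity task* has $n=3b$ bits and is uniform on the strings whose $b$ consecutive triples all have odd parity. We use a uniform initial state and break greedy ties toward $0$.

**Proposition 1 (Calls versus repetition).** *Consider the $m$-fold encoding of the parity task, with any $\omega$ and any schedule of $N$ levels. Algorithm 1 with $T=0$ produces a valid state with probability at most*

$$\exp\big(-b\,(m+1)^{-3(N+1)}\big).$$

For polylogarithmic $m$, constant success probability thus requires $N=\Omega(\log n/\log\log n)$. This matches Theorem 3(a).

**Proposition 2 (Exponential time without the encoding).** *Consider the unencoded parity task with $\omega=\mathcal U[0,1]$. Run greedy annealing on any schedule, followed by noiseless updates at $T=1$, as in EqDLM. For an absolute $c>0$ and all large $n$, the probability that any of the first $k$ states is valid is at most $ke^{-cn}$.*

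## 5 Conclusion

Renoising makes the valid set globally attracting whenever its local entropy is small, and a fixed encoding meets this condition for every task. Ordinary denoising cross-entropy then yields a parallel error corrector that needs only logarithmically many calls.

These results have limits. They guarantee validity, and in general they do not reproduce $p$. Condition (3) must hold on corrupted *invalid* drafts, which may be very rare in training, so a small average loss does not imply it. The constants and the exponent in Theorem 3(a) are far from practical. It remains open whether another sampler can achieve polylogarithmic cost under uniform corruption with no encoding.

## AI USE STATEMENT

This manuscript and its proofs were produced by an AI system. No experiments or formal verification were performed.

## REFERENCES

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

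N. Anari, R. Gao, and A. Rubinstein. Parallel sampling via counting. *STOC*, 2024. arXiv:2408.09442.

N. Anari et al. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

Anonymous. Equilibrium diffusion language models. Submission to ICLR 2027, 2026.

Y. Bengio, L. Yao, G. Alain, and P. Vincent. Generalized denoising auto-encoders as generative models. *NeurIPS*, 2013.

S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

M. Drozdova, S. L. Nguyen, and F. Fleuret. Let it go or learn to self-correct: Continuous diffusion for constrained discrete tasks. arXiv:2609.09009, 2026.

I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47, 1974.

R. Karp, E. Upfal, and A. Wigderson. Constructing a perfect matching is in Random NC. *Combinatorica*, 6, 1986.

A. Müller, A. Gonon, Z. Shen, Y.-P. Hsieh, and N. He. Support before frequency in discrete diffusion. arXiv:2605.13999, 2026.

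K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

N. Savinov, J. Chung, M. Binkowski, E. Elsen, and A. van den Oord. Step-unrolled denoising autoencoders for text generation. *ICLR*, 2022.

M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 42, 1996.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

W. Yuan, S. Jeong, and A. Aghazadeh. On the error-correcting effects of stochasticity in discrete diffusion. arXiv:2605.26582, 2026.

## A SAMPLING ALGORITHM

The following is the annealing phase of EqDLM's Algorithm 3, without self-conditioning, together with the stopping check that follows it.

**Algorithm 1.** Input: a state $Z_0$ and levels $t_1,\dots,t_N$. Set $t_{N+1}=0$.

1. For $k=0,\dots,N+1$:
   - Call the denoiser at $Z_k$. If $Z_k$ is accepted, return it.
   - If $k\le N$, use the same call to form $Y_k=\operatorname{predict}(Z_k)$, and draw $Z_{k+1}\sim q_{t_{k+1}}(\cdot\mid Y_k)$.
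2. Report failure.

An early return is always valid. It therefore suffices to analyze the process without early stopping and show that $Z_{N+1}=Y_N$ is accepted.

## B PROOFS

We begin with two lemmas about a single round (B.1). We then prove contraction (B.2), annealing (B.3), the result for every task (B.4), and the lower bounds (B.5).

### B.1 One round

Fix $y\in\mathcal V^L$, a level $t\in(0,1]$, a reference solution $x\in\mathcal S$, and $\eta\in(0,1]$. Write $h=h_\eta$. Draw $Z\sim q_t(\cdot\mid y)$. Given $Z$, independently draw the prediction $Y$ and a sample $X\sim\pi_Z$. The sample $X$ is used only in the analysis. Angle brackets denote the average over $X$ at a fixed input.

Put $D_t=t(1-1/V)L$. Then $\mathbb E\,d(Z,v)=D_t+(1-t)d(y,v)$ for every fixed $v$. Define

$$W(v)=d(Z,v)-d(Z,x)-(1-t)\big[d(y,v)-d(y,x)\big],$$

$$R=\max_{v\in\mathcal S}\big(|W(v)|-\eta\,d(x,v)\big)\ge0 .$$

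**Lemma 1 (Noise and entropy).** *We have $\mathbb ER\le2h/\eta$. At every input $z$, the posterior entropy satisfies*

$$H(\pi_z)\le\tfrac{\eta^2}{2}\langle d(x,X)\rangle+h.\tag{8}$$

*Proof.* The variable $W(v)$ is a sum of $d(x,v)$ independent centered terms, each supported in an interval of length $2$. Hoeffding's lemma gives $\mathbb Ee^{\pm\eta W(v)}\le e^{\eta^2d(x,v)/2}$. Hence

$$\mathbb Ee^{\eta R}\le1+2\sum_{v\ne x}e^{-\eta^2d(x,v)/2}\le2e^h-1\le e^{2h}.$$

Jensen's inequality gives the first claim. For (8), bound the entropy by the cross-entropy against the law on $\mathcal S$ proportional to $e^{-\eta^2d(x,v)/2}$. □

**Lemma 2 (Noise breaks ties).** *For regular $\psi$ and faithful predictions,*

$$\mathbb E\,d(Y,X)\le\frac{16V}{\beta t}\Big(\eta\,\mathbb E\,d(x,X)+\frac{2h}{\eta}\Big).\tag{9}$$

*Proof.* Let $\nu_i$ be the law of $Z_i$, so that $\nu_i(a)\ge t/V$. For every $v$,

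$$-W(v)=\sum_i\big[\mathbf 1\{v_i=Z_i\}-\nu_i(v_i)\big]-\sum_i\big[\mathbf 1\{x_i=Z_i\}-\nu_i(x_i)\big].$$

The second sum has mean zero. Therefore

$$\sum_i\mathbb E\big[\mathbf 1\{X_i=Z_i\}-\nu_i(X_i)\big]=-\mathbb EW(X)\le\eta\,\mathbb E\,d(x,X)+2h/\eta.\tag{10}$$

Fix $i$ and condition on the other coordinates of $Z$. Let $\mu^b$ be the posterior law of $X_i$ when $Z_i=b$. The conditional value of the $i$th term in (10) is

$$\sum_a\nu_i(a)\mu^a(a)-\sum_{a,b}\nu_i(a)\nu_i(b)\mu^b(a)=\sum_{a\ne b}\nu_i(a)\nu_i(b)\big[\mu^a(a)-\mu^b(a)\big].$$

Changing $Z_i$ from $b$ to $a$ multiplies the weight (1) of each solution with $i$th token $a$ by at least $e^\beta$. It increases no other weight. Writing $s=\mu^b(a)$, we obtain

$$\mu^a(a)-s\ge\frac{s}{s+(1-s)e^{-\beta}}-s\ge(1-e^{-\beta})s(1-s)\ge\tfrac\beta2s(1-s).$$

For any probability vector $\mu$,

$$\mu(b)(1-\mu(b))=\sum_{a\ne b}\mu(a)\mu(b)\le\sum_{a\ne b}\mu(a)(1-\mu(a)).$$

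The last sum is thus at least half of $1-\sum_a\mu(a)^2$. Combining these bounds, the $i$th term in (10) is at least $\frac{\beta t}{4V}\mathbb E g_i(Z)$. Now apply (3). □

### B.2 Contraction at constant noise

*Proof of Theorem 1.* Let $x$ be a solution nearest to $y$. Put $d_0=d(y,x)$ and $r=\mathbb E\,d(x,X)$. Every $v\in\mathcal S$ satisfies

$$-\log\pi_Z(v)\ge\beta\big[d(Z,v)-d(Z,x)\big].$$

This is trivial when the bracket is negative. Otherwise it follows from $\pi_Z(v)\le\pi_Z(v)/\pi_Z(x)$ and the uniformity of $p$.

Substitute $v=X$ and take expectations. Using the definition of $W$, Lemma 1, and $\eta\le\beta$,

$$\tfrac12\big[\mathbb E\,d(y,X)-d_0\big]\le\eta r+\frac{2h}\eta+\frac1\beta\Big(\frac{\eta^2r}2+h\Big)\le\frac32\eta r+\frac{3h}\eta .$$

The triangle inequality gives $r\le d_0+\mathbb E\,d(y,X)\le2d_0+3\eta r+6h/\eta$. Since $\eta\le1/9$,

$$r\le3d_0+9h/\eta,\qquad \mathbb E\,d(y,X)\le(1+9\eta)d_0+9h/\eta .$$

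Write $\epsilon=h/\eta^2$. Lemma 2 at $t=1/2$ yields

$$\mathbb E\,d(Y,\mathcal S)\le\mathbb E\,d(Y,X)\le\frac{96V}\beta\Big(\eta d_0+\frac h\eta\Big)=\rho(d_0+\epsilon).$$

Since $9\eta\le\rho$, we also get $\mathbb E\,d(Y,y)\le(1+2\rho)d_0+2\rho\epsilon$.

Both bounds hold for every $y$, so they can be iterated. The first gives $\mathbb E\,d(Y_k,\mathcal S)\le\rho^kd_0+\epsilon/3$, which implies (5). Summing the second gives

$$\mathbb E\,d(Y_k,y)\le\frac{1+2\rho}{1-\rho}\,d_0+k\Big(\frac{1+2\rho}3+2\rho\Big)\epsilon\le(1+4\rho)d_0+k\epsilon.\qquad\square$$

### B.3 Annealing

For $s\in[0,1]$, define

$$\varphi_s(r)=\psi\big(D_s+(1-s)r\big)-\psi(D_s),$$

$$\mathcal S_s=\big\{x\in\mathcal S:\ \log p(v)-\log p(x)\le\varphi_s(d(x,v))\text{ for all }v\in\mathcal S\big\}.$$

Each $\mathcal S_s$ contains the modes of $p$, so it is nonempty.

Regularity implies that, for $a\le a'$, $u\ge u'\ge0$ and $r\ge0$,

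$$\psi(a+ur)-\psi(a)\ge\psi(a'+u'r)-\psi(a')+\beta(u-u')r.\tag{11}$$

Hence $\mathcal S_s$ grows as $s$ decreases. Also, each function $r\mapsto\psi(a+ur)-\psi(a)$ is nondecreasing, concave, and zero at zero, so it is subadditive.

**Lemma 3 (One annealing round).** *With the parameters of Theorem 2, every $t\in[2\Delta,1/2]$ and every $y$ satisfy*

$$\mathbb E\,d(Y,\mathcal S_{t-\Delta})\le\rho\,d(y,\mathcal S_{t+\Delta})+\frac h{2\eta^2}+4Le^{-\Delta^2L/2}.$$

*Proof.* Let $x\in\mathcal S_{t+\Delta}$ be nearest to $y$, and put $d_0=d(y,x)$. The variable $A=d(Z,x)-(1-t)d_0$ has mean $D_t$. By Hoeffding's inequality, the event $\Omega=\{|A-D_t|\le\Delta L/2\}$ fails with probability at most $2e^{-\Delta^2L/2}$.

Fix an input $Z$ in $\Omega$, so that $D_{t-\Delta}\le A\le D_{t+\Delta}$. Put $\varphi(r)=\psi(A+(1-t)r)-\psi(A)$. Then $\varphi(r)\le Br$, and (11) gives

$$\varphi_{t+\Delta}(r)+\beta\Delta r\le\varphi(r)\le\varphi_{t-\Delta}(r)-\beta\Delta r.\tag{12}$$

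Define $F(v)=\log p(v)-\varphi(d(y,v))$ on $\mathcal S$. Let $x^*$ maximize $F$, and set

$$U(v)=\big[F(x^*)-F(v)\big]/B\ge0 .$$

*Step 1: a solution with small $U$ is close to $x$.* Let $r=d(x,v)$. Subadditivity gives $\varphi(d(y,v))\ge\varphi(r)-\varphi(d_0)$. Since $x\in\mathcal S_{t+\Delta}$,

$$F(v)-F(x)\le\varphi_{t+\Delta}(r)-\varphi(r)+2\varphi(d_0)\le2Bd_0-\beta\Delta r.$$

As $F(x)\le F(x^*)$, it follows that

$$d(x,v)\le\Lambda\big(2d_0+U(v)\big).\tag{13}$$

*Step 2: a solution with small $U$ is close to $\mathcal S_{t-\Delta}$.* This step is a finite form of Ekeland's (1974) variational principle. Given $v$, let $v^+$ maximize $\log p(w)-\varphi_{t-\Delta}(d(v,w))$ over $w\in\mathcal S$. For every $w\in\mathcal S$,

$$\log p(w)-\log p(v^+)\le\varphi_{t-\Delta}(d(v,w))-\varphi_{t-\Delta}(d(v,v^+))\le\varphi_{t-\Delta}(d(v^+,w)).$$

Thus $v^+\in\mathcal S_{t-\Delta}$. With $r=d(v,v^+)$, comparison with $w=v$ gives $\log p(v^+)-\log p(v)\ge\varphi_{t-\Delta}(r)$. Hence $F(v^+)-F(v)\ge\varphi_{t-\Delta}(r)-\varphi(r)\ge\beta\Delta r$, and so

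$$d(v,\mathcal S_{t-\Delta})\le\Lambda U(v).\tag{14}$$

*Step 3: a posterior sample has small $U$.* We have $d(Z,v)=A+(1-t)d(y,v)+W(v)$. Therefore, up to a constant independent of $v$, the quantities $\log\pi_Z(v)$ and $F(v)$ differ by at most $B(\eta\,d(x,v)+R)$. Also, $\log\pi_Z(x^*)-\langle\log\pi_Z(X)\rangle\le H(\pi_Z)$.

Write $u=\langle U(X)\rangle$. Using (8), $B\ge1$, and (13) for both $x^*$ and $X$,

$$\begin{aligned}u&\le H(\pi_Z)/B+\eta\,d(x,x^*)+\eta\langle d(x,X)\rangle+2R\\&\le\tfrac32\eta\Lambda(2d_0+u)+2\eta\Lambda d_0+2R+h.\end{aligned}$$

Since $\eta\Lambda\le1/10$, this gives $u\le10\eta\Lambda d_0+4R+2h$. By Lemma 1,

$$\mathbb E[u\,\mathbf 1_\Omega]\le10\eta\Lambda d_0+10h/\eta .$$

*Step 4: combining the bounds.* Put $\zeta=2Le^{-\Delta^2L/2}$, and bound all distances by $L$ outside $\Omega$. Then (14) and (13) give

$$\mathbb E\,d(X,\mathcal S_{t-\Delta})\le10\eta\Lambda^2d_0+10\Lambda h/\eta+\zeta,$$

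$$\mathbb E\,d(x,X)\le3\Lambda d_0+10\Lambda h/\eta+\zeta.$$

The prefactor in (9) is at most $8V\Lambda$, because $t\ge2\Delta$. Using $10\eta\Lambda\le1$ and $8V\Lambda\eta\le1$, Lemma 2 gives

$$\mathbb E\,d(Y,X)\le24V\eta\Lambda^2d_0+24V\Lambda h/\eta+\zeta.$$

By the triangle inequality and $V\ge2$,

$$\mathbb E\,d(Y,\mathcal S_{t-\Delta})\le29V\eta\Lambda^2\,(d_0+h/\eta^2)+2\zeta.$$

The claim follows from $29V\eta\Lambda^2\le\rho\le1/2$. □

*Proof of Theorem 2.* Spacing gives $\mathcal S_{t_k-\Delta}\subseteq\mathcal S_{t_{k+1}+\Delta}$ and $\mathcal S_{t_N-\Delta}\subseteq\mathcal S_\Delta$. The initial distance is at most $L$. Iterating Lemma 3 shows that $\mathbb E\,d(Y_N,\mathcal S_\Delta)$ is at most (7). Distances are integers, so (7) also bounds $\Pr(Y_N\notin\mathcal S_\Delta)$.

Now take any $x\in\mathcal S_\Delta$ as the input. By (11),

$$\log\pi_x(v)\le\log\frac{\pi_x(v)}{\pi_x(x)}\le\varphi_\Delta(d(x,v))-\varphi_0(d(x,v))\le-\beta\Delta\,d(x,v).$$

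Averaging and using (8) gives $(\beta\Delta-\eta^2/2)\langle d(x,X)\rangle\le h$. Since $\beta\Delta\ge1/\Lambda\ge10\eta$, we get $\langle d(x,X)\rangle\le h/\eta^2$. Finally,

$$\prod_ip_i^\star(x_i\mid x)\ge1-\sum_i\big[1-p_i^\star(x_i\mid x)\big]=1-\langle d(x,X)\rangle.\qquad\square$$

### B.4 Every task

*Proof of Theorem 3.* The encoding multiplies distances by $m$. Hence

$$h_\eta\le n\log\big(1+(V-1)e^{-\eta^2m/2}\big)\le nVe^{-\eta^2m/2}.\tag{15}$$

*Slopes of the kernel.* Put $\sigma=1-1/V\ge1/2$. For $\omega=\mathcal U[0,1]$, a change of variables gives

$$e^{-\psi(D)}=\frac{I_D}{\sigma(V-1)^D},\qquad I_D=\int_0^\sigma u^D(1-u)^{L-D}\,du .$$

Integrating the derivative of $u^{D+1}(1-u)^{L-D}$ shows that $(D+1)I_D\ge(L-D)I_{D+1}$. Let $D^*=\lfloor0.9\sigma L\rfloor$. For $D+1\le D^*$,

$$e^{\psi(D+1)-\psi(D)}\ge(V-1)\frac{L-D}{D+1}\ge(V-1)\frac{1-\sigma}{0.9\sigma}=\frac{10}9 .$$

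The largest slope is the first one. It is at most $\log(6VL)$, because $I_0\le1/L$ and

$$I_1\ge\int_0^{1/L}u(1-u)^{L-1}\,du\ge\frac1{2eL^2}.$$

Let $\tilde\psi$ agree with $\psi$ up to $D^*$ and continue with slope $1/10$. It is regular with $\beta=1/10$ and any $B\ge\log(6VL)$. Theorems 1 and 2 use only formula (1), so they apply to $\tilde\psi$.

*Passing to $\tilde\psi$.* Call an input *good* if it is within distance $D^*$ of every encoded solution. On good inputs the two posteriors coincide. Every valid input is good, since $L/4\le D^*$.

All predictions have correct padding, because $g_i=0$ at padding positions. After corruption at level $t\le1/2$, the distance to every solution is therefore at most $L/4$ plus the number of changed padding tokens. This bound has mean at most $L/4+3\sigma L/8\le7\sigma L/8$. The gap to $0.9\sigma L$ is at least $L/80$. By Hoeffding's inequality, the input is good except with probability $e^{-L/2400}$.

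Consider the process that uses the given predictions on good inputs and greedy $\tilde\psi$-predictions elsewhere. It is faithful for $\tilde\psi$. Over $k$ rounds it can be coupled to agree with the actual process, except with probability $ke^{-L/2400}$.

*Part (a).* Condition on the prediction that precedes the last $N$ levels. For large $\ell_0$, we have $\ell^{12}\le L$ and $6VL/\delta\le e^{4\ell}$. Apply Theorem 2 with $B=4\ell$ and $\rho=\Delta=1/\ell$. Then $\Lambda=40\ell^2$ and $\eta=1/(48000V\ell^5)$.

The first error term is $\rho^NL\le e^{-4\ell}L\le\delta/12$. Next, $\eta^2m$ is a fixed positive multiple of $\ell^2$, while $nV/\eta^2\le e^{O(\ell)}$. By (15), $h_\eta/\eta^2\le\delta/4$ for large $\ell_0$. Finally, $8Le^{-L/(2\ell^2)}+Ne^{-L/2400}\le\delta/2$ for large $\ell_0$.

With probability at least $1-\delta$, the last prediction is therefore valid and has stay probability at least $1-\delta/4>e^{-1}$.

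*Part (b).* Apply Theorem 1 with $\eta=\rho/(960V)$. All copies of a token have the same marginal, so every greedy prediction is an encoding. Its distances to $\mathcal S$ and to $Y_0$ are multiples of $m$. For large $C$, we have $\eta^2m\ge1$ and, by (15),

$$k\big(h_\eta+ne^{-L/2400}\big)\le\delta/2 .$$

Divide (5) and (6) by $m$ and add the coupling error. The failure probability is at most

$$\rho^kd_0+h_\eta+ke^{-L/2400}\le\delta.$$

The expected number of changed original tokens is at most

$$(1+4\rho)d_0+kh_\eta+nke^{-L/2400}\le(1+4\rho)d_0+\delta.\qquad\square$$

### B.5 Lower bounds

*Proof of Proposition 1.* Given the hidden level $t$, the posterior factorizes over triples. Suppose each of the three groups of copies in a triple contains exactly $j\le m/2$ ones. A source triple with $w$ ones then has weight proportional to $a^w$, where $a=(t/(2-t))^{m-2j}\le1$. Each bit equals $1$ with probability

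$$\frac{a+a^3}{3a+a^3}\le\frac12 .$$

This bound survives averaging over $t$, so the greedy prediction is the invalid triple $000$.

View $Z_0$ as the all-zero string corrupted at level $t_0=1$. At level $t_k$, the number of flips in a group is $\operatorname{Bin}(m,t_k/2)$. This law has a mode $j_k\le m/2$, of probability at least $1/(m+1)$.

Consider the event that all three groups of a given triple receive exactly $j_k$ flips for every $k=0,\dots,N$. It has probability at least $(m+1)^{-3(N+1)}$. By induction, it keeps that triple invalid in every state and every prediction. These events depend only on the flips, so they are independent across the $b$ triples. Success requires that none of them occurs. □

*Proof of Proposition 2.* Write bits as signs and put $\alpha=1-t$. For a triple of the input $z$, let $s=1$ if it is valid and $s=-1$ otherwise. Its likelihood given $\alpha$ is $(1+s\alpha^3)/8$. At each of its positions,

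$$\mathbb E[X_iz_i\mid z,\alpha]=\frac{\alpha+s\alpha^2}{1+s\alpha^3}=\frac{\alpha}{1-s\alpha+\alpha^2}.\tag{16}$$

This is positive for $\alpha>0$, so greedy prediction returns $z$. Every state of the annealing phase is therefore uniformly distributed.

Let $u$ be the average of $s$ over the triples, and fix $a=1/4000$. Suppose $u\le a^3/8$. The posterior density of $\alpha$ is proportional to $e^{bf(\alpha^3)}$, where

$$f(w)=\tfrac{1+u}2\log(1+w)+\tfrac{1-u}2\log(1-w),\qquad f'(w)=\frac{u-w}{1-w^2}.$$

Thus $f(\alpha^3)\ge f(a^3)$ for $\alpha\in[a/2,a]$, while $f(\alpha^3)\le f(a^3)-6a^6$ for $\alpha\ge2a$. It follows that

$$\Pr(\alpha\ge2a\mid z)\le(2/a)e^{-6a^6b}.$$

For large $b$, this gives $\mathbb E[\alpha\mid z]\le3a$ and $\mathbb E[\alpha^2\mid z]\le5a^2$.

Let $M_\pm$ be the posterior average of (16) for $s=\pm1$. The value of (16) at $s=1$ is at most $4\alpha/3$, and the two values differ by at most $2\alpha^2$. Hence $0\le M_-\le M_+\le4a$ and $M_+-M_-\le10a^2$.

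A noiseless update at $T=1$ draws the triples independently. Their new average $u'$ satisfies

$$\mathbb E[u'\mid z]=\frac{M_+^3-M_-^3}2+u\,\frac{M_+^3+M_-^3}2\le240a^4+8a^6\le\frac{a^3}{16}.$$

Hoeffding's inequality gives $\Pr(u'>a^3/8\mid z)\le e^{-a^6b/512}$. A uniform state obeys the same bound. A valid state has $u=1$, so a union bound over the first time that $u$ exceeds $a^3/8$ completes the proof. □

## C Related Work

**Denoising chains and error correction.** Alternating corruption with reconstruction goes back to Bengio et al. (2013). The model, the annealed sampler and the stopping test studied here are those of EqDLM. Müller et al. (2026) show that small-noise scores identify single edits that move toward the support, whereas our problem is the conflict between simultaneous edits. Yuan et al. (2026) show that stochasticity contracts divergences between sampling distributions. We instead bound the distance to the valid set at a length-independent rate, with the factorization error included. Parallel decoding of expander codes (Sipser and Spielman, 1996) has similar geometric convergence, for specially constructed constraints and starts near a codeword.

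**Parallel sampling.** General guarantees for reproducing $p$ require far more computation. Anari et al. (2025) use $\widetilde O(\sqrt n)$ parallel rounds. Chen and Wang (2026) bound the number of calls by the dual total correlation, which can be linear in $n$. Xun and Price (2026) and Chen and Wang (2026) prove polynomial lower bounds for sampling when scores are accurate only on average. Those bounds do not apply under the pointwise condition (3). Training on the model's own drafts (Savinov et al., 2022; Drozdova et al., 2026) targets the inputs on which (3) is needed, but we prove nothing about such training.

**Random tie-breaking.** The use of random weights to make parallel processors agree on one solution is due to Karp, Upfal and Wigderson (1986) and to Mulmuley, Vazirani and Vazirani (1987). The first method permanently discards options. The second uses weights of polynomial size, which here would correspond to polynomial repetition. Our argument needs neither, because it breaks only a fraction of the ties in each round. The identity behind Lemma 2 is a discrete analogue of Gaussian integration by parts, as used in spin-glass theory and in the analysis of follow-the-perturbed-leader (Abernethy et al., 2014).
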